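\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\A}{\mathcal{A}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathbb{T}^M}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PM}{\operatorname{pm}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{The optimal invariant rate function for state estimation on separable C*-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a state on an arbitrary separable unital C*-algebra from $N$ copies, with errors measured in the weak* topology. We show that the attainable rate functions which are unitarily invariant and jointly lower semicontinuous have a largest element. It is the lower semicontinuous envelope of Keyl's rate function for density matrices. We construct a scheme which satisfies the large deviation principle with this rate, in a worst-case form with respect to the input state. For commutative algebras the optimum is the relative entropy of Sanov's theorem, and for density operators on a separable Hilbert space it is given by Keyl's formula. For every simple infinite-dimensional algebra, such as that of an infinite spin system, it is minus the logarithm of the fidelity.
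\end{abstract}

\section{Introduction}

By Sanov's theorem, the empirical measure of $N$ independent samples misses the true distribution with exponentially small probability. The exponent is a relative entropy, and no consistent estimator has a better one. Both statements hold on every compact metric sample space, so they do not require a model with finitely many parameters \cite{DZ}.

For quantum systems the exponent depends on the measurement. Building on results for pure states \cite{Hay} and for the spectrum \cite{KW}, Keyl \cite{Keyl} constructed an estimator for $d$-level systems from highest weight vectors. If the true state is $\rho$, it produces an estimate near $\sigma$ with probability roughly $e^{-NK(\rho,\sigma)}$, where
\begin{equation}\label{eq:K}
 K(\rho,\sigma)=\sum_k x_k\ln\frac{x_k}{c_k},\qquad c_k=\frac{\PM_k(\rho)}{\PM_{k-1}(\rho)} .
\end{equation}
Here $x_1\ge x_2\ge\dots$ are the nonzero eigenvalues of $\sigma$, and $\PM_k(\rho)$ is the $k$-th leading principal minor of $\rho$ in the corresponding eigenvectors, with $\PM_0=1$. We put $K=\infty$ if one of these minors vanishes. Keyl conjectured that no covariant scheme does better. This was proved by Grootveld, Maloney, Pollack and Wu \cite{GMPW}.

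This theory uses Haar measure and Schur--Weyl duality, and it neglects factors of size $N^{d^2}$. It therefore leaves open what happens for oscillators, infinite spin systems, or systems with both classical and quantum parts. The closest work known to us is of three kinds. 1.~In finite dimension, Keyl's scheme has been extended to moment maps \cite{BCV}. The pretty good measurement of \cite{HHJWY} has the rate $-\ln F$, where $F$ is the fidelity, and this is in general smaller than $K$ \cite{GMPW2}. 2.~The quantum Sanov theorem of \cite{BDKSSS} concerns tests against a known state, and that of \cite{Oka} concerns the data of a given measurement. Neither identifies a best estimator. 3.~Dimension-free shadow tomography \cite{JHL,GPSTW} estimates finitely many expectation values, but it does not determine a rate function.

Here we answer Keyl's question for every separable unital C*-algebra. Among the attainable rate functions which are unitarily invariant and lower semicontinuous there is always a largest one, and one formula describes it in all cases. It contains the rates of Sanov and of Keyl. For simple infinite-dimensional algebras it equals $-\ln F$ at all pairs of states. Thus a rate which is suboptimal for every finite spin system is the optimal one for the infinite system.

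Section \ref{sec:def} fixes the terminology, and Section \ref{sec:res} states the results. The scheme is constructed in Section \ref{sec:con}. Its optimality is shown in Section \ref{sec:up}, where we also evaluate the rate function. The standard theorems we use are stated in Appendix \ref{sec:app}.

\section{Basic definitions}\label{sec:def}

\subsection{State estimation}

Unless stated otherwise, $\A$ is a separable unital C*-algebra. We write $\A^{++}$ for its positive invertible elements and $\A^{\otimes N}$ for its minimal tensor powers. The state space $\St$ is compact in the weak* topology, and we fix a metric $\dist$ for this topology. For a unitary $U\in\A$, the state $a\mapsto\rho(U^*aU)$ is denoted by $U\rho U^*$. By Alberti's theorem \cite{Alb}, the fidelity (Uhlmann's transition probability) is
\begin{equation}\label{eq:F}
 F(\rho,\sigma)=\inf_{L\in\A^{++}}\rho(L^{-1})\,\sigma(L).
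\end{equation}
It is upper semicontinuous, and it equals $1$ only if $\rho=\sigma$.

An \emph{estimation scheme} is a sequence $(E_N)$ of normalized Borel POV measures on $\St$ with values in the bidual of $\A^{\otimes N}$. The estimate has the distribution
\[
 \mu_{N,\rho}(\Delta)=\rho^{\otimes N}\bigl(E_N(\Delta)\bigr).
\]
The scheme is \emph{consistent} if $\mu_{N,\rho}(\Delta)\to1$ for each $\rho$ and each neighborhood $\Delta$ of $\rho$. By a \emph{discrete observable} we mean a POV measure with finitely many outcomes $\sigma\in\St$ whose effects $E_\sigma$ lie in $\A^{\otimes N}$ itself.

\subsection{Large deviations}

\begin{defi}
Let $I:\St\times\St\to[0,\infty]$ vanish exactly on the diagonal. We call $I$ \emph{attainable} if there is a scheme with
\begin{equation}\label{eq:att}
 \limsup_{N\to\infty}\frac1N\ln\mu_{N,\rho}(\Delta)\le-\inf_{\sigma\in\Delta}I(\rho,\sigma)
\end{equation}
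for all $\rho$ and all closed $\Delta$. We call $I$ \emph{regular} if it is jointly lower semicontinuous and $I(U\rho U^*,U\sigma U^*)=I(\rho,\sigma)$ for all unitaries $U\in\A$.
\end{defi}

The admissible rate functions of \cite{Keyl} are attainable, and both regularity conditions are taken from there. Invariance says that no basis is preferred. Semicontinuity says that an exponent claimed at $\rho$ remains almost valid for all states which are close to $\rho$ on sufficiently many observables.

\begin{defi}\label{def:ldp}
A scheme satisfies the \emph{worst-case large deviation principle} with rate function $I$ if
\begin{align}
 \limsup_{N\to\infty}\frac1N\ln\sup_{\rho\in\Lambda}\mu_{N,\rho}(\Delta)&\le-\inf_{\Lambda\times\Delta}I
 &&\text{for all closed }\Lambda,\Delta\subset\St,\label{eq:ub}\\
 \liminf_{N\to\infty}\frac1N\ln\sup_{\rho\in\Lambda}\mu_{N,\rho}(\Delta)&\ge-\inf_{\Lambda\times\Delta}I
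 &&\text{for all open }\Lambda,\Delta\subset\St.\label{eq:lb}
\end{align}
\end{defi}

The error bound (\ref{eq:ub}) is stronger than (\ref{eq:att}). The bound (\ref{eq:lb}) is weaker than a lower bound for each fixed $\rho$, which we do not claim.

\section{Summary of main results}\label{sec:res}

\subsection{The optimal rate function}

Choose one irreducible representation $(\pi,\Hi_\pi)$ from each equivalence class, and let $\A$ act on $\bigoplus_\pi\Hi_\pi$. A positive functional has \emph{finite rank} if it is a finite positive combination of pure states. We identify it with its density operator, which is block diagonal and of finite rank. It is unique by (A1).

Thus (\ref{eq:K}) defines $K$ on pairs of finite rank states, and these pairs are dense in $\St\times\St$. We set
\begin{equation}\label{eq:I}
 \hat I(\rho,\sigma)=\lim_{\epsilon\downarrow0}\ \inf\bigl\{K(\rho',\sigma')\,\big|\,\rho',\sigma'\text{ of finite rank},\ \dist(\rho,\rho'),\dist(\sigma,\sigma')<\epsilon\bigr\}.
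\end{equation}

\begin{thm}\label{thm:main}
Let $\A$ be a separable unital C*-algebra.
\begin{enumerate}
\item The function $\hat I$ is regular. There is a scheme of discrete observables which satisfies the worst-case large deviation principle with rate function $\hat I$.
\item Every regular attainable function $I$ satisfies $I\le\hat I$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:eval}
We always have $\hat I\ge-\ln F$. Moreover:
\begin{enumerate}
\item If $\A$ is commutative, $\hat I(\rho,\sigma)$ is the relative entropy of $\sigma$ with respect to $\rho$.
\item If $\A$ is spanned by the identity and the compact operators on a separable Hilbert space, $\hat I(\rho,\sigma)$ is given by (\ref{eq:K}) for all density operators $\rho,\sigma$.
\item If $\sigma$ is a weak* limit of pure states, then $\hat I(\rho,\sigma)=-\ln F(\rho,\sigma)$ for all $\rho$. If $\A$ is simple and infinite-dimensional, this holds for all $\rho$ and $\sigma$.
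\end{enumerate}
\end{thm}

\subsection{Operator inequalities}

For a finite rank state $\sigma$, choose eigenvectors $e_1,\dots,e_n$, each lying in a single $\Hi_\pi$, with eigenvalues $x_1\ge\dots\ge x_n>x_{n+1}=0$. For a positive block diagonal operator $X$ put
\[
 \Pi_\sigma(X)=\prod_{k=1}^n\PM_k(X)^{x_k-x_{k+1}},\qquad \PM_k(X)=\det\bigl(\langle e_i,Xe_j\rangle\bigr)_{i,j\le k}.
\]
This does not depend on the choice of eigenvectors, and $e^{-K(\rho,\sigma)}=\Pi_\sigma(\rho)/\Pi_\sigma(\sigma)$. The next theorem isolates the property of the highest weight measurement which survives in every algebra.

\begin{thm}\label{thm:hw}
Let $\LL\subset\A^{++}$ be finite and $\eta>0$. For all sufficiently large $N$ there is a discrete observable with finite rank outcomes such that
\begin{equation}\label{eq:hw}
 \sum_\sigma\Pi_\sigma(L)^{-N}E_\sigma\le e^{\eta N}(L^{-1})^{\otimes N}\qquad\forall L\in\LL .
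\end{equation}
\end{thm}

For nuclear algebras one can reduce this to matrices. In general we need in addition the following bound, whose constant does not depend on the algebra.

\begin{thm}\label{thm:free}
For $M\in\mathbb N$, $\kappa\ge1$ and $\eta>0$ there is a constant $C$ with the following property. For every unital C*-algebra, all elements $\kappa^{-1}\le L_1,\dots,L_M\le\kappa$ of it, and every $N$, there is a discrete observable with
\begin{equation}\label{eq:free}
 \sum_\sigma\sigma(L_a)^{-N}E_\sigma\le Ce^{\eta N}(L_a^{-1})^{\otimes N},\qquad a=1,\dots,M .
\end{equation}
\end{thm}

As a by-product, consider $M$ known operators $0\le B_a\le1$ on a Hilbert space. We want to estimate all the numbers $\tr(\rho B_a)$ within $\epsilon$ from $N$ copies. Let $\delta_N(M,\epsilon)$ be the supremum of the minimax failure probability over all Hilbert spaces and all such operators.

\begin{cor}\label{cor:sh}
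Let $0<\epsilon<1/2$ and $f_\epsilon=\frac12\bigl(1+\sqrt{1-4\epsilon^2}\,\bigr)$. For each fixed $M$ we have $\limsup_N\delta_N(M,\epsilon)^{1/N}\le f_\epsilon$. Moreover $\lim_{M\to\infty}\liminf_N\delta_N(M,\epsilon)^{1/N}=f_\epsilon$.
\end{cor}

The exponent is $\epsilon^2+O(\epsilon^4)$, whereas the bound of \cite{JHL} gives one of order $\epsilon^2/\log M$. However, our prefactor grows rapidly with $M$, so we do not improve on \cite{JHL} at fixed confidence.

\section{Construction of the observables}\label{sec:con}

\subsection{Duality for principal minors}

Let $\sigma$ have finite rank, and let $V$ be the isometry with columns $e_1,\dots,e_n$. If $V^*XV$ is invertible, it has a Cholesky factorization $bb^*$. Here $b$ is lower triangular, has positive diagonal, and respects the blocks. Then $\Pi_\sigma(X)=\prod_kb_{kk}^{2x_k}$. In particular, for states $\sigma_i$ in pairwise inequivalent irreducible representations and probabilities $p_i$,
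\begin{equation}\label{eq:mult}
 \Pi_{\sum_ip_i\sigma_i}(L)=\prod_i\Pi_{\sigma_i}(L)^{p_i},\qquad L\in\A^{++}.
\end{equation}
The function $\Pi_\sigma$ is monotone, concave and homogeneous of degree one, because it is a weighted geometric mean of the functions $\PM_k^{1/k}$. Hadamard's inequality and the inequality of the means give $\Pi_\sigma(L)\le\sigma(L)$, with equality if $\sigma$ is pure.

\begin{lem}\label{lem:dual}
For $L\in\A^{++}$ and every positive functional $\omega$ of finite rank,
\[
 \Pi_\sigma(\omega)\le\Pi_\sigma(\sigma)\,\Pi_\sigma(L)\,\omega(L^{-1}).
\]
For given $\sigma$ and $L$, equality holds for some $\omega\ne0$.
\end{lem}

\begin{proof}
Write $V^*LV=bb^*$ and $V^*\omega V=b\omega'b^*$. Since $L^{1/2}V(V^*LV)^{-1}V^*L^{1/2}$ is a projection, $\tr\omega'\le\omega(L^{-1})$. Since $b$ is triangular, the leading minors of $b\omega'b^*$ factorize. The same two inequalities as above then give
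\[
 \Pi_\sigma(\omega)\le\Pi_\sigma(L)\prod_k(\omega'_{kk})^{x_k}\le\Pi_\sigma(L)\,\Pi_\sigma(\sigma)\tr\omega' .
\]
For $\omega=LV(b^*)^{-1}\diag(x)\,b^{-1}V^*L$ we get $\omega'=\diag(x)$ and $\omega(L^{-1})=1$, hence equality.
\end{proof}

Together with (\ref{eq:F}) the lemma gives $K\ge-\ln F$, and therefore $\hat I\ge-\ln F$. Since $K(\sigma,\sigma)=0$, the function $\hat I$ vanishes exactly on the diagonal. It is invariant and lower semicontinuous by (\ref{eq:I}), so it is regular.

\begin{lem}\label{lem:net}
For each $\eta>0$ there is a finite set $\LL\subset\A^{++}$ with the following property. For every $\rho\in\St$ and every finite rank state $\sigma$ there is a finite rank state $\rho'$ such that
\[
 \dist(\rho,\rho')\le\eta,\qquad e^{-K(\rho',\sigma)}\ge e^{-\eta}\min_{L\in\LL}\rho(L^{-1})\Pi_\sigma(L).
\]
\end{lem}

\begin{proof}
Choose a finite-dimensional real space $\mathcal V\ni1$ of self-adjoint elements and $0<\epsilon<1/4$ as follows. Whenever $\rho\in\St$, $\omega\ge0$ and $\|(\omega-\rho)|_{\mathcal V}\|\le4\epsilon$, we require $\omega(1)\le e^\eta$ and $\dist(\omega/\omega(1),\rho)\le\eta$. Take a finite $\epsilon$-net of $\{X\in\mathcal V\,|\,0\le X\le1\}$, add $2\epsilon$ to its elements, and let $\LL$ consist of the inverses. Each such $X$ then satisfies $X\le L^{-1}\le X+3\epsilon$ for some $L\in\LL$.

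Let $\beta>0$ be the minimum in the statement. Let $\mathcal C$ be the convex set of finite rank $\omega\ge0$ with $\Pi_\sigma(\omega)\ge\beta\,\Pi_\sigma(\sigma)$. It suffices to find $\omega\in\mathcal C$ which is $4\epsilon$-close to $\rho$ on $\mathcal V$, and to put $\rho'=\omega/\omega(1)$.

If there is none, separation gives $X\in\mathcal V$ with $\|X\|=1$ and $\omega(X)\ge\rho(X)+4\epsilon$ on $\mathcal C$. Adding a positive multiple of a pure state preserves $\mathcal C$, so $X\ge0$. Choose $L$ for this $X$. Scale the functional which gives equality in Lemma \ref{lem:dual} so that $\Pi_\sigma(\omega)=\beta\,\Pi_\sigma(\sigma)$. Then
\[
 \omega(X)\le\omega(L^{-1})=\beta/\Pi_\sigma(L)\le\rho(L^{-1})\le\rho(X)+3\epsilon ,
\]
which is a contradiction.
\end{proof}

\subsection{Generating functions}

Let $A_1,\dots,A_M\ge\alpha>0$ be elements of a unital C*-algebra with $\sum_aA_a=1$. Fix $0<q<1$ and $\gamma>0$ with $\sqrt q\le1-5\gamma$. In this subsection constants depend only on $M,\alpha,q,\gamma$, unless stated otherwise. To $z\in\mathbb C^M$ we associate a row $\bz$ and an element $L_z$:
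\[
 \bz=\sqrt q\,\bigl(z_1A_1^{1/2},\dots,z_MA_M^{1/2}\bigr),\qquad L_z=\frac{1-\bz\bz^*}{1-q}.
\]
Then $\sqrt{q\alpha}\,|z|\le\|\bz\|\le|z|$. The convex bodies $\Omega_s=\{z\,|\,\|\bz\|\le1-s\gamma\}$, $1\le s\le5$, contain the unit torus $\TT$ and are invariant under multiplication by it. On $\TT$ we have $L_z=1$.

\begin{prop}\label{prop:gen}
For every $N$ there are $G_k\ge0$ in $\A^{\otimes N}$, indexed by $k\in\mathbb N_0^M$, such that
\[
 \sum_kG_k=1,\qquad \sum_k|z^k|^2G_k\le C\,(L_z^{-1})^{\otimes N}\quad\forall z\in\Omega_5 .
\]
Both series converge absolutely.
\end{prop}

The difficulty is the exact normalization, since conjugating by $(\sum_kG_k)^{-1/2}$ need not preserve the bound. We therefore start from an exact but signed integral representation of the identity, and make it positive afterwards.

Call a C*-algebra valued function $P$ \emph{tame with bound $C_1$} if $P(z)=\tilde P(\bar z,z)$, where $\tilde P$ is holomorphic near $\Omega_4\times\Omega_4$ and bounded by $C_1$ on this set. Put $m_k=\max_{\Omega_5}|z^k|$, so that $1\le m_k\le(q\alpha)^{-|k|/2}$. The next lemma adapts Dritschel's factorization of strictly positive trigonometric polynomials \cite{Dri}.

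\begin{lem}\label{lem:fr}
Let $P$ be self-adjoint and tame with bound $C_1$, and let $P\ge c_1>0$ on $\TT$. Then there is a positive semidefinite operator matrix $(R_{jk})_{j,k\in\mathbb N_0^M}$ such that
\[
 R(z):=\sum_{j,k}R_{jk}\bar z^jz^k=P(z)\quad\text{on }\TT,\qquad\sum_{j,k}\|R_{jk}\|m_jm_k\le C .
\]
Here $C$ depends also on $c_1$ and $C_1$. For fixed $c_1,C_1$, the entries of $R$ depend continuously on the Taylor coefficients of $P$.
\end{lem}

\begin{proof}
Put $\vartheta=(1-5\gamma)/(1-4\gamma)$. By Cauchy's estimates, the Taylor coefficients of $P$ satisfy $\|P_{jk}\|m_jm_k\le C_1\vartheta^{|j|+|k|}$. Let $\mathcal T$ be the set of pairs with $\max(|j|,|k|)>n$, and put
\[
 R'_{jk}=P_{jk}1_{\mathcal T}(j,k)+\delta_{jk}\,m_j^{-2}\sum_{l:(j,l)\in\mathcal T}C_1\vartheta^{|j|+|l|}.
\]
The matrix $(m_jm_kR'_{jk})$ is self-adjoint and diagonally dominant, hence positive. Choose $n$ such that $2\sum_{\mathcal T}C_1\vartheta^{|j|+|k|}\le c_1/2$. On $\TT$, the difference $P-R'$ is then a trigonometric polynomial $\sum_lQ_lz^l\ge c_1/2$. It has degree at most $n$ in each variable, and its coefficients are bounded by a constant.

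Let $\phi_l=\prod_a(1-|l_a|/n')$. For a large constant $n'>n$, the polynomial $\sum_l\phi_l^{-1}Q_lz^l$ is still positive on $\TT$. Hence the Toeplitz matrix
\[
 R''_{jk}=(n')^{-M}\phi_{k-j}^{-1}Q_{k-j},\qquad j,k\in\{0,\dots,n'-1\}^M,
\]
is positive. Exactly $(n')^M\phi_l$ of these pairs have $k-j=l$. Therefore $R=R'+R''$ has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gen}]
For $N$ below any given constant we may take $G_0=1$. So let $N$ be large.

\emph{Step 1: peak functions.} For $z\in\Omega_4$ and $w\in\Omega_1$ put $\zeta=w-z$, $Z=(1-\bw^*\bw)^{-1}$, and
\[
 v=v_w(z)=(1-q)^{1/2}(1-\bw\bw^*)^{1/2}(1-\bz\bw^*)^{-1},\qquad p=v^*v .
\]
Inserting $\bz=\bw-\bze$ verifies Hua's identity
\[
 (1-\bz\bw^*)(1-\bw\bw^*)^{-1}(1-\bw\bz^*)=1-\bz\bz^*+\bze Z\bze^* .
\]
It follows that
\begin{equation}\label{eq:p}
 p=(L_z+\Gamma)^{-1},\qquad\Gamma=\frac{\bze Z\bze^*}{1-q}=\sum_{a,b}\zeta_a\bar\zeta_bH_{ab},\qquad H_{ab}=\frac{q\,A_a^{1/2}Z_{ab}A_b^{1/2}}{1-q}.
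\end{equation}
The operator matrix $H=(H_{ab})$ satisfies $H\ge q\alpha$. In particular $\Gamma\ge q\alpha|\zeta|^2$.

\emph{Step 2: a signed representation of the identity.} We use differential forms in $w$, and the operator $\nabla$ from (A5). Choose a bounded number of complex linear functionals $\ell_j$ with
\[
 (1-\gamma)\|\bw\|\le\max_j|\ell_j(w)|\le\|\bw\|\qquad\forall w\in\mathbb C^M .
\]
Let $\chi$ be smooth on $\mathbb C$, with $\chi(\lambda)=1$ for $|\lambda|\le1-3\gamma$ and $\chi(\lambda)=0$ for $|\lambda|\ge1-2\gamma$. Put $\chi_j=\chi\circ\ell_j$ and
\[
 g_0=\bigwedge_j\Bigl(\chi_j-\frac{\bar\partial\chi_j\wedge d\ell_j}{2\pi i\,\ell_j(\zeta)}\Bigr)=\bigwedge_j\Bigl(1-\nabla\frac{(1-\chi_j)\,d\ell_j}{2\pi i\,\ell_j(\zeta)}\Bigr).
\]
We have $|\ell_j(\zeta)|\ge\gamma$ on the support of $1-\chi_j$, so $g_0$ is smooth. It is $\nabla$-closed, it equals $1$ near $w=z$, and it is supported in the interior of $\Omega_1$. Next define
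\[
 \beta=\frac1{2\pi i}\sum_{a,b}p\,H_{ab}\,\bar\zeta_b\,dw_a,\qquad\xi=(v^*)^{-1}(\bar\partial\beta)\,v^{-1}.
\]
For $z\in\TT$, Equation (\ref{eq:p}) gives $1-\nabla\beta=1-p\Gamma+\bar\partial\beta=v^*(1+\xi)v$. Place one copy of this $\nabla$-closed form in each tensor factor, multiply the copies with $g_0$, and apply (A5). We obtain
\begin{equation}\label{eq:one}
 1=N^M\int_{\Omega_1}v^{*\otimes N}P^0_w(z)\,v^{\otimes N}\,dV(w),\qquad z\in\TT .
\end{equation}
Here $N^MP^0_w\,dV$ is the top degree part of $g_0\wedge(1+\xi^{(1)})\wedge\dots\wedge(1+\xi^{(N)})$, and superscripts indicate the tensor factor.

This part is a sum of $O(N^M)$ terms, each of which involves at most $M$ tensor factors. So $P^0_w$ is tame in $z$ and Lipschitz in $w$, with constant bounds. At $w=z\in\TT$ we have $v=1$ and $\xi=(2\pi i)^{-1}\sum H_{ab}\,d\bar w_b\wedge dw_a$. Each set of $M$ tensor factors then contributes to $N^MP^0_z(z)$ the element
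\[
 \pi^{-M}\sum_{r,s\in\mathrm S_M}\operatorname{sgn}(rs)\,H_{r(1)s(1)}\otimes\dots\otimes H_{r(M)s(M)}\ \ge\ \pi^{-M}M!\,(q\alpha)^M .
\]
The inequality holds because the sum is $H^{\otimes M}$ evaluated on a scalar vector of squared length $M!$. Hence there are constants $c_0,C_0>0$ with
\begin{equation}\label{eq:loc}
 \operatorname{Re}P^0_w(z)\ge c_0-C_0|\zeta|,\qquad z\in\TT,\ w\in\Omega_1 .
\end{equation}

\emph{Step 3: positivity.} Let $X=\sum_a(\zeta_a\partial_{w_a}+\bar\zeta_a\partial_{\bar w_a})$ be the radial vector field centered at $z$. From $XZ=Z(\bze^*\bw+\bw^*\bze)Z$ we get
\[
 (1-q)(X\Gamma-\Gamma)=\bze Z\,(1-\bz^*\bz+\bze^*\bze)\,Z\bze^*\ge0 .
\]
Thus the tame function $Y=v(X\Gamma)v^*$ satisfies $Y\ge c_2|\zeta|^2$ with $c_2>0$. For $z\in\TT$ we have $Xp=-v^*Yv$. The divergence theorem for $p^{\otimes N}X$ therefore reads
\begin{equation}\label{eq:zero}
 0=\int_{\Omega_1}v^{*\otimes N}\Bigl(\sum_{i=1}^NY^{(i)}-2M\Bigr)v^{\otimes N}dV+\int_{\partial\Omega_1}(\zeta\cdot\mathbf n)\,p^{\otimes N}dS ,
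\end{equation}
where $\mathbf n$ is the outer normal. By convexity, the real scalar product $\zeta\cdot\mathbf n$ is at least $4\gamma$.

Put $\lambda=C_0^2/(c_0c_2)$, and add $\lambda N^{M-1}$ times (\ref{eq:zero}) to the real part of (\ref{eq:one}). With $d\nu=dV+dS/N$ this gives
\begin{equation}\label{eq:pos}
 1=N^M\int v^{*\otimes N}P_w(z)\,v^{\otimes N}d\nu(w),\qquad z\in\TT .
\end{equation}
On the boundary $P_w=\lambda\,\zeta\cdot\mathbf n$, and in the interior
\[
 P_w=\operatorname{Re}P^0_w+\frac\lambda N\Bigl(\sum_iY^{(i)}-2M\Bigr).
\]
By (\ref{eq:loc}), the interior expression is at least $\frac34c_0-2M\lambda/N\ge c_0/2$ on $\TT$. So Lemma \ref{lem:fr} applies to all $P_w$ with the same constants. Let $R_w$ be the resulting matrices.

\emph{Step 4: the effects.} Expand $v_w(z)^{\otimes N}=\sum_lv_{w,l}z^l$, and define
\[
 G_k=N^M\int\sum_{i,j\le k}v_{w,k-i}^*\,R_{w,ij}\,v_{w,k-j}\,d\nu(w)\ \ge0 .
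\]
This is the coefficient of $\bar z^kz^k$ in
\[
 \Phi(z)=N^M\int v_w(z)^{*\otimes N}R_w(z)\,v_w(z)^{\otimes N}d\nu(w),
\]
whose power series converges absolutely on $\Omega_5$. Hence $\sum_k|z^k|^2G_k$ is the mean of $\Phi$ over the torus orbit of $z$. For $z\in\TT$ it equals $1$ by (\ref{eq:pos}). For $z\in\Omega_5$, Equation (\ref{eq:p}) gives $p\le(1+c|\zeta|^2)^{-1}L_z^{-1}$ with $c>0$. Therefore
\[
 \Phi(z)\le CN^M\int(1+c|w-z|^2)^{-N}d\nu(w)\ (L_z^{-1})^{\otimes N}.
\]
The volume integral is $O(N^{-M})$, and the boundary integral is exponentially small. Since $L_z$ is constant on torus orbits, the bound follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}

Inequality (\ref{eq:free}) is unchanged if $L_a$ is rescaled. After rescaling and adding one element, we may therefore assume $L_a=A_a\ge\alpha$ and $\sum_aA_a=1$, where $\alpha$ depends only on $M$ and $\kappa$. Write $A(t)=\sum_bt_bA_b$ and $\mathbf 1=(1,\dots,1)$.

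We claim that there is a constant $T=T(\alpha,\eta)$ with the following property. For each $y\in[0,\infty)^M$ there is a state $\sigma$, and for each $a$ there are $t\in[-T,T]^M$ and $u\ge1/T$, such that
\begin{equation}\label{eq:dec}
 A(t)\ge uA_a,\qquad\sigma(A_a)^{-1}\le e^\eta\,u\,e^{(\mathbf 1-t)\cdot y}.
\end{equation}
Put $s=\sum_by_b$, $s_0=\alpha/e$ and $s_1=2\ln(2/\alpha)$. There are three cases.
\begin{enumerate}
\item Suppose $s\ge s_1$ or $s\le s_0$. Take $u=1/2$ or $u=e/\alpha$, respectively, and $t=u\mathbf 1$. Then $ue^{(1-u)s}\ge1/\alpha$, so any $\sigma$ will do.
\item Suppose $s_0<s<s_1$, and some state satisfies $y_b\le(1+\eta)s\,\sigma(A_b)$ for all $b$. Take $u=1/(s\,\sigma(A_a))$ and $t_b=u\delta_{ab}$. Then (\ref{eq:dec}) follows from $e^{s-1}\ge s$.
\item Otherwise, separation gives a probability vector $m$ with $m\cdot y>(1+\eta)s\|A(m)\|$. Take $u=1$ and $t=\mathbf 1+\lambda(\|A(m)\|\mathbf 1-m)$, where $\lambda=\ln(1/\alpha)/(\eta s_0\alpha)$. Then $A(t)\ge1$ and $(\mathbf 1-t)\cdot y\ge\ln(1/\alpha)$, so again any $\sigma$ will do.
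\end{enumerate}
Now partition $[0,\infty)^M$ into the set $\{s\ge s_1\}$ and a bounded number of cells of $\ell^1$-diameter at most $\eta/(1+T)$. Within each cell we can use the same $\sigma,t,u$, if we replace $e^\eta$ by $e^{2\eta}$ in (\ref{eq:dec}).

Take a large constant $r$, and put $q=r/(1+r)$ and $|z_b|^2=e^{(1-t_b)/r}$. Since $A(t)\ge\alpha/T$, we have
\[
 L_z=\sum_b\bigl(1+r-re^{(1-t_b)/r}\bigr)A_b\ge A(t)-\frac{(1+T)^2}r\ge e^{-\eta}A(t).
\]
This lower bound also shows that $z\in\Omega_5$ for a suitable constant $\gamma$. Measure the observable $(G_k)$ of Proposition \ref{prop:gen}, and output the state belonging to the cell of $y=k/(rN)$. Since $|z^k|^2=e^{N(\mathbf 1-t)\cdot y}$, the effect $E$ of each cell satisfies
\[
 \sigma(A_a)^{-N}E\le e^{2\eta N}u^N\sum_k|z^k|^2G_k\le Ce^{3\eta N}(A_a^{-1})^{\otimes N}.
\]
Summing over the cells and renaming $\eta$ proves the theorem. \hfill$\Box$

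\subsection{Proof of Theorem \ref{thm:hw}}

We split each copy of the system into finitely many branches. In a branch of the first kind, every estimate can be replaced by a pure state. A branch of the second kind is finite-dimensional.

\begin{lem}\label{lem:split}
Let $\LL\subset\A^{++}$ be finite and $\eta>0$. There are finitely many pairwise inequivalent irreducible representations $\pi_i$, unital C*-algebras $\mathcal B_i$, completely positive maps $\psi_i:\mathcal B_i\to\A$, and elements $L_i\in\mathcal B_i^{++}$ for each $L\in\LL$, such that
\begin{equation}\label{eq:split}
 \sum_i\psi_i(1)=1,\qquad\sum_i\psi_i(L_i^{-1})\le e^\eta L^{-1}.
\end{equation}
For each $i$ one of the following holds.
\begin{itemize}
\item[(a)] $\mathcal B_i=\A$, and for each $\omega\in\St$ there is a vector state $\sigma$ of $\pi_i$ with $\omega(L_i)\le e^\eta\sigma(L)$ for all $L\in\LL$.
\item[(b)] $\mathcal B_i$ is the algebra of operators on a finite-dimensional subspace of $\Hi_{\pi_i}$, and $L_i$ is the compression of $\pi_i(L)$ to this subspace.
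\end{itemize}
\end{lem}

\begin{proof}
For a proper closed ideal $J$, let $W(J)\subset\mathbb R^\LL$ be the compact convex set of vectors $(\omega(L))_{L\in\LL}$, where $\omega$ runs over the states vanishing on $J$. Let $\mathcal E$ be the set of those $\pi$ whose image contains no nonzero compact operator.

Fix a small $\epsilon>0$. The sets $W(\ker\pi)$ form a totally bounded family in the Hausdorff metric. So we can partition $\mathcal E$ into classes $\mathcal E_1,\dots,\mathcal E_m$ (possibly $m=0$), within each of which these sets are $\epsilon$-close. Choose $\pi_i\in\mathcal E_i$, and put $J_i=\bigcap_{\pi\in\mathcal E_i}\ker\pi$.

The largest spectral value of a self-adjoint element of $\A/J_i$ is the supremum of its largest spectral values in the representations $\pi\in\mathcal E_i$. Comparing support functions, we see that $W(J_i)$ lies within $\epsilon$ of $W(\ker\pi_i)$. By (A2), the vector states of $\pi_i$ give a dense subset of the latter.

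\emph{Branches of kind (a).} Fix a state $\omega_i$ vanishing on $J_i$, and consider the unital positive maps
\[
 \Theta_f(a)=(1-f)^{1/2}a(1-f)^{1/2}+\omega_i(a)f ,
\]
where $f$ runs through an approximate unit of $J_i$. They tend to zero pointwise on $J_i$. Thus, for any states $\omega_f$, all cluster points of $\omega_f\circ\Theta_f$ vanish on $J_i$. By compactness we can fix $f$ such that, with $L_i=\Theta_f(L)$, the vector $(\omega(L_i))_{L\in\LL}$ lies within $\epsilon$ of $W(J_i)$ for every state $\omega$. This gives (a) if $\epsilon$ is small enough. Note also that $L_i^{-1}-L^{-1}\in J_i$.

Next take $f_i$ from a quasicentral approximate unit of $J_i$, see (A3), and put
\[
 h_i=(1-f_i^2)^{1/2}f_{i-1}\cdots f_1,\qquad h_0=f_m\cdots f_1,\qquad\psi_i(a)=h_i^*ah_i\quad(1\le i\le m).
\]
Then $\sum_{i=0}^mh_i^*h_i=1$. Along the approximate units, the $h_i$ commute asymptotically with $\A$, and $\psi_i$ tends to zero pointwise on $J_i$. So we can fix the $f_i$ such that $h_0^*L^{-1}h_0+\sum_{i=1}^m\psi_i(L_i^{-1})$ is as close to $L^{-1}$ as we wish.

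\emph{Branches of kind (b).} The element $h_0$ lies in $J=\bigcap_iJ_i$, where $J=\A$ and $h_0=1$ if $m=0$. An irreducible representation of $J$ extends to one of $\A$, and the extension $\pi$ is not in $\mathcal E$. So $\pi(\A)$ contains the compact operators, and so does its nonzero ideal $\pi(J)$. By (A4) there are completely positive maps $\varphi:J\to M_n$ and $\psi:M_n\to J$ such that $\psi\varphi$ almost fixes $h_0^*h_0$ and the elements $h_0^*L^{-1}h_0$.

The map $\varphi$ corresponds to a positive functional on $M_n(J)$. By the Krein--Milman theorem, it is therefore a pointwise limit of finite sums of maps $V^*\pi(\cdot)V$, with $\pi$ irreducible on $J$ and $V:\mathbb C^n\to\Hi_\pi$. Thus on $1$ and on the elements $L^{-1}$, the map $a\mapsto h_0^*ah_0$ is approximated by a map
\[
 a\mapsto\sum_{i>m}\psi\Bigl(\sum_jV_{ij}^*\pi_i(a)V_{ij}\Bigr).
\]
Here we have absorbed $h_0$ in the $V_{ij}$ and collected equivalent representations. The $\pi_i$ with $i>m$ do not vanish on $J$, so they are inequivalent to $\pi_1,\dots,\pi_m$.

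For $i>m$, take the subspace spanned by the ranges of the $V_{ij}$, and put $\psi_i(b)=\psi(\sum_jV_{ij}^*bV_{ij})$. The inverse of a compression of $L$ is at most the compression of $L^{-1}$. Hence $S=\sum_i\psi_i(1)$ is arbitrarily close to $1$, and $\sum_i\psi_i(L_i^{-1})\le L^{-1}$ up to an arbitrarily small error. Replacing each $\psi_i$ by $S^{-1/2}\psi_i(\cdot)S^{-1/2}$ gives (\ref{eq:split}).
\end{proof}

We now show that for each $i$ and $n$ there is a POV measure with effects $E^{i,n}_\sigma\in\mathcal B_i^{\otimes n}$, whose outcomes are finitely many finite rank states in $\pi_i$, such that
\begin{equation}\label{eq:br}
 \sum_\sigma\Pi_\sigma(L)^{-n}E^{i,n}_\sigma\le Ce^{2\eta n}(L_i^{-1})^{\otimes n}\qquad\forall L\in\LL ,
\end{equation}
with $C$ independent of $n$. In case (a), apply Theorem \ref{thm:free} to the $L_i$, and replace each outcome by the vector state from the lemma.

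In case (b) we use Keyl's observable \cite{Keyl}. Let $d$ be the dimension of the subspace. Its $n$-th tensor power is $\bigoplus_Y\Hi_Y\otimes\mathcal K_Y$, where $Y$ runs over Young frames and $\Hi_Y$ carries the irreducible representation $\pi_Y$ of $\mathrm{GL}(d)$. The observable outputs $\sigma=U\diag(Y/n)U^*$ with density $\dim\Hi_Y\,|\phi\rangle\langle\phi|\otimes1$ with respect to Haar measure. Here $\phi$ is the image of the unit highest weight vector under $\pi_Y(U)$. It satisfies $\langle\phi,\pi_Y(L_i)\phi\rangle=\Pi_\sigma(L)^n$, see \cite[Section 4.5]{Keyl}. By the Cauchy--Schwarz inequality,
\[
 |\phi\rangle\langle\phi|\le\Pi_\sigma(L)^n\,\pi_Y(L_i)^{-1}.
\]
Moreover $\dim\Hi_Y\le(n+1)^{d^2}$. Group the outcomes into finitely many cells on which each $\ln\Pi_\sigma(L)$ varies by at most $\eta$, and choose one state in each cell. This gives (\ref{eq:br}).

Finally consider a word $(i_1,\dots,i_N)$ in which the letter $i$ occurs $N_i$ times. Place $E^{i,N_i}_{\sigma_i}$ on the positions carrying $i$, apply $\psi_{i_1}\otimes\dots\otimes\psi_{i_N}$, and assign the result to the outcome $\sigma=\sum_i(N_i/N)\sigma_i$. Summing over all words and all $\sigma_i$ defines a discrete observable. By (\ref{eq:mult}), (\ref{eq:br}) and (\ref{eq:split}),
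\[
 \sum_\sigma\Pi_\sigma(L)^{-N}E_\sigma\le C'e^{2\eta N}\Bigl(\sum_i\psi_i(L_i^{-1})\Bigr)^{\otimes N}\le C'e^{3\eta N}(L^{-1})^{\otimes N}.
\]
Since $\eta$ is arbitrary and $C'$ is independent of $N$, the theorem follows. \hfill$\Box$

\subsection{The scheme}\label{sec:scheme}

Let $U_1=1,U_2,\dots$ be norm dense in the unitary group of $\A$. Let $\LL_n$ be the set from Lemma \ref{lem:net} for $\eta=1/n$. Choose $n=n(N)\to\infty$ so slowly that, for large $N$, we have $|\LL_n|\le e^{N/n}$ and Theorem \ref{thm:hw} applies to $\bigcup_{j\le n}U_j^*\LL_nU_j$ with $\eta=1/n$. Call the resulting observable $E_N$, and put
\begin{equation}\label{eq:scheme}
 \hat E_N(\Delta)=\frac1n\sum_{j=1}^nU_j^{\otimes N}E_N(U_j^*\Delta U_j)\,U_j^{*\otimes N}.
\end{equation}
Since $\Pi_{U\sigma U^*}(L)=\Pi_\sigma(U^*LU)$, both $E_N$ and $\hat E_N$ satisfy (\ref{eq:hw}) for $\LL_n$ and $\eta=1/n$.

\begin{prop}\label{prop:ub}
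The schemes $(E_N)$ and $(\hat E_N)$ satisfy (\ref{eq:ub}) with $I=\hat I$. In particular they are consistent.
\end{prop}

\begin{proof}
Let $r_n$ be the infimum of $\hat I(\rho',\sigma)$ over $\dist(\rho',\Lambda)\le1/n$ and $\sigma\in\Delta$. Semicontinuity and compactness give $r_n\to\inf_{\Lambda\times\Delta}\hat I$. For $\rho\in\Lambda$ and each outcome $\sigma\in\Delta$, Lemma \ref{lem:net} provides an $L\in\LL_n$ with $\rho(L^{-1})\Pi_\sigma(L)\le e^{1/n-r_n}$. So for either scheme,
\[
 \mu_{N,\rho}(\Delta)\le e^{N(1/n-r_n)}\sum_{L\in\LL_n}\sum_\sigma\frac{\rho^{\otimes N}(E_\sigma)}{\rho(L^{-1})^N\,\Pi_\sigma(L)^N}\le e^{N(3/n-r_n)}.\qedhere
\]
\end{proof}

\section{Upper bounds}\label{sec:up}

We now bound rate functions from above, that is, error probabilities from below.

\subsection{Phase orbits}

In (\ref{eq:I}) it suffices to use pairs of finite rank states with equal supports. To see this, let $\tau$ be the normalized projection onto the sum of the supports of $\rho$ and $\sigma$. Replacing $\rho$ by $(1-\epsilon)\rho+\epsilon\tau$ increases $K$ by at most $-\ln(1-\epsilon)$. After this replacement, $K$ is continuous along $(1-\delta)\sigma+\delta\tau$ as $\delta\to0$.

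Consider such a pair $\rho,\sigma$, with common support $\Hi_0$. In the ordered eigenbasis of $\sigma$ let $D_z=\diag(z,z^2,\dots,z^n)$, and put $\rho_z=D_z\rho D_z^*$ for $|z|=1$. By (A1) there are unitaries $W_z\in\A$ with
\begin{equation}\label{eq:kad}
 W_z\rho W_z^*=\rho_z,\qquad W_z\sigma W_z^*=\sigma .
\end{equation}
The following lemma is a version of the finite-dimensional converses in \cite{GMPW,HF}, which also use diagonal phases. We give a short direct proof.

\begin{lem}\label{lem:orbit}
For every consistent scheme and every Borel neighborhood $\Delta$ of $\sigma$,
\[
 \liminf_{N\to\infty}\frac1N\ln\max_{|z|=1}\mu_{N,\rho_z}(\Delta)\ge-K(\rho,\sigma).
\]
\end{lem}

\begin{proof}
Let $0\le T_N\le1$ be the compression of $E_N(\Delta)$ to $\Hi_0^{\otimes N}$. Write $\rho=bb^*$ with $b$ lower triangular, so that $c_k=|b_{kk}|^2$. Then $b(z)=D_zbD_z^{-1}$ is a polynomial in $z$, and $b(0)$ is the diagonal part of $b$. The function $\|T_N^{1/2}b(z)^{\otimes N}\|_2^2$ is subharmonic, and it equals $\mu_{N,\rho_z}(\Delta)$ on the unit circle. Hence
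\[
 \max_{|z|=1}\mu_{N,\rho_z}(\Delta)\ge\sum_{k_1,\dots,k_N}c_{k_1}\cdots c_{k_N}\,t_{k_1\dots k_N},
\]
where the $t_{k_1\dots k_N}\in[0,1]$ are the diagonal entries of $T_N$. With $x_k$ in place of $c_k$, the same sum is $\mu_{N,\sigma}(\Delta)$, which tends to $1$. Under the product distribution $x^{\otimes N}$, the average $N^{-1}\sum_i\ln(x_{k_i}/c_{k_i})$ converges in probability to $K(\rho,\sigma)$. Restricting the sum to typical words gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For part 2, let $I$ be regular and attained by some scheme. This scheme is consistent. Take finite rank states $\rho,\sigma$ with equal supports, $r<I(\rho,\sigma)$, and $\epsilon>0$.

By (\ref{eq:kad}) we have $I(\rho_z,\sigma)>r$ for each $z$. Hence $I(\rho_z,\cdot)>r$ on a closed neighborhood $\Delta_z$ of $\sigma$. Since $\rho_z$ is invertible on $\Hi_0$, we have $\rho_{z'}\le e^\epsilon\rho_z$ for all $z'$ in an arc around $z$; this device is from \cite[Section 4.1]{Keyl}. Cover the circle by finitely many such arcs, and let $\Delta$ be the intersection of the corresponding $\Delta_z$. Then (\ref{eq:att}) yields
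\[
 \limsup_{N\to\infty}\frac1N\ln\max_{|z|=1}\mu_{N,\rho_z}(\Delta)\le\epsilon-r .
\]
By Lemma \ref{lem:orbit}, $I(\rho,\sigma)\le K(\rho,\sigma)$. Semicontinuity of $I$ now gives $I\le\hat I$.

For part 1, only (\ref{eq:lb}) remains to be shown for the scheme (\ref{eq:scheme}). Let $\Lambda,\Delta$ be open, and let $(\rho,\sigma)\in\Lambda\times\Delta$ be a finite rank pair with equal supports. For each $z$, choose $U_j$ so close to $W_z^*$ that $U_j\sigma U_j^*\in\Delta$, and that $U_j\rho_{z'}U_j^*\in\Lambda$ for all $z'$ near $z$. Finitely many $j$ suffice for the whole circle. Let $\Delta'$ be the intersection of the corresponding sets $U_j^*\Delta U_j$, which is a neighborhood of $\sigma$. For large $N$,
\[
 \sup_{\omega\in\Lambda}\omega^{\otimes N}\bigl(\hat E_N(\Delta)\bigr)\ge\frac1{n(N)}\max_{|z|=1}\rho_z^{\otimes N}\bigl(E_N(\Delta')\bigr).
\]
We may assume $n(N)\le N$. By Proposition \ref{prop:ub} and Lemma \ref{lem:orbit}, the left side of (\ref{eq:lb}) is therefore at least $-K(\rho,\sigma)$. The infimum of $K$ over such pairs equals $\inf_{\Lambda\times\Delta}\hat I$, because $\Lambda\times\Delta$ is open. \hfill$\Box$

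\subsection{Proof of Theorem \ref{thm:eval}}

The bound $\hat I\ge-\ln F$ was shown after Lemma \ref{lem:dual}.

1. Here the states are probability measures on a compact metric space, and $K$ is the relative entropy of finitely supported measures. Relative entropy is jointly lower semicontinuous, so it is at most $\hat I$. It does not increase if the cells of a fine finite partition are collapsed to points, so it is at least $\hat I$.

2. We have $\sum_kc_k\le1$. Thus the series (\ref{eq:K}) is well defined. By the log-sum inequality, a tail of it with mass $t=\sum_{k>n}x_k$ is at least $t\ln t$. Compress $\rho$ and $\sigma$ to the span of the first $n$ eigenvectors of $\sigma$ and the first $n$ vectors of a basis of $\ker\sigma$. Normalizing and letting $n\to\infty$ gives $\hat I\le K$.

Conversely, let finite rank pairs $(\rho_j,\sigma_j)$ converge to $(\rho,\sigma)$. Since the limits are density operators, the convergence holds in norm. Fix $n$ with $x_n>x_{n+1}$. Every subsequence has a further subsequence along which the first $n$ eigenvalues and eigenvectors of $\sigma_j$ converge to a corresponding system for $\sigma$. Hence
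\[
 \liminf_jK(\rho_j,\sigma_j)\ge\sum_{k\le n}x_k\ln(x_k/c_k)+t\ln t .
\]
If a minor vanishes in the limit, the first such term diverges, and both sides are infinite. Letting $t\to0$ gives $\hat I\ge K$.

3. Let $\sigma_j\to\sigma$ be pure, so that $\Pi_{\sigma_j}(L)=\sigma_j(L)\to\sigma(L)$. Lemma \ref{lem:net} and (\ref{eq:F}) give finite rank states $\rho_j$ within distance $\eta$ of $\rho$ such that $\liminf_je^{-K(\rho_j,\sigma_j)}\ge e^{-\eta}F(\rho,\sigma)$. Letting $\eta\to0$ shows $\hat I\le-\ln F$.

If $\A$ is simple, unital and infinite-dimensional, every irreducible representation is faithful, and its image contains no nonzero compact operator. The pure states are then dense by (A2). \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:sh}}

Write $2\epsilon=\sin2\theta$ with $0<\theta<\pi/4$, so that $f_\epsilon=\cos^2\theta$. For $B=B_a$, put $\rho(B)=\sin^2\phi$ and $\sigma(B)=\sin^2\phi'$, with angles in $[0,\pi/2]$. For $\lambda>0$ the element $L=1-B+\lambda B$ satisfies $L^{-1}\le1-B+B/\lambda$. Thus
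\[
 \rho(L^{-1})\sigma(L)\le(\cos^2\phi+\lambda^{-1}\sin^2\phi)(\cos^2\phi'+\lambda\sin^2\phi').
\]
The infimum of the right side over $\lambda$ is $\cos^2(\phi-\phi')$. By compactness, a fixed finite set of values $\lambda$ suffices to bring it below $e^\eta f_\epsilon$ whenever $|\phi-\phi'|\ge\theta$.

Apply Theorem \ref{thm:free} to all the resulting $L$. By Markov's inequality, $|\phi-\phi'|<\theta$ holds for every $a$, except with probability $C(e^{2\eta}f_\epsilon)^N$. Here $C$ depends only on $M,\epsilon,\eta$. On this event each $\rho(B_a)$ lies in a known interval of length at most $\sin2\theta$, and we output its midpoint. This proves the first claim.

For the second claim, fix $\theta<\theta'<\pi/4$. Let the $B_a$ form a sufficiently fine net of rank one projections of a qubit. For any answer, the pure states for which it is correct form a set of angular diameter at most $4\theta'$ on the Bloch sphere. By (A6) this set has normalized area at most $\sin^2\theta'$. Averaging over pure inputs and using (A6) again, we see that every measurement fails with probability at least $(\cos^2\theta')^{N+1}$. Since $\delta_N(M,\epsilon)$ increases with $M$, letting $\theta'\to\theta$ completes the proof. \hfill$\Box$

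\appendix
\section{Some material from operator algebras and analysis}\label{sec:app}

Statements (A1)--(A4) can be found in \cite{Dix,BO}.

\begin{itemize}
\item[(A1)] \emph{Kadison's transitivity theorem.} Take finitely many inequivalent irreducible representations of $\A$, a finite-dimensional subspace in each, and an operator on each subspace. Then one element of $\A$ restricts to all these operators. It can be chosen unitary if they are unitary.

\item[(A2)] \emph{Glimm's lemma.} If $\pi(\A)$ contains no nonzero compact operator, then every state vanishing on $\ker\pi$ is a weak* limit of vector states of $\pi$.

\item[(A3)] Every closed ideal of $\A$ has an approximate unit $0\le f\le1$ which is \emph{quasicentral}, that is, $\|fa-af\|\to0$ for all $a\in\A$.

\item[(A4)] Suppose that the image of every irreducible representation of a C*-algebra $J$ contains the compact operators. Then $J$ is \emph{nuclear}: its identity map is a pointwise norm limit of compositions $J\to M_n\to J$ of completely positive contractions.

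\item[(A5)] \emph{The weighted Cauchy--Fantappi\`e formula} \cite{BA,And}. Fix $z\in\mathbb C^M$, and let $\delta$ be contraction with $2\pi i\sum_a(w_a-z_a)\partial_{w_a}$. Then $\nabla=\delta-\bar\partial$ is an antiderivation with $\nabla^2=0$. If a smooth, compactly supported form $g=g_{0,0}+\dots+g_{M,M}$ satisfies $\nabla g=0$, then $\int g_{M,M}=g_{0,0}(z)$. Applying linear functionals extends this to forms with values in a C*-algebra.

\item[(A6)] A closed subset of the two-sphere with angular diameter at most $D<\pi$ has at most the area of a cap of radius $D/2$ \cite{BS}. If a set $\Xi$ of pure qubit states has normalized area $a$, then every unit vector $\Psi$ in the symmetric subspace satisfies
\[
 (N+1)\int_\Xi|\langle\psi^{\otimes N},\Psi\rangle|^2d\psi\le1-(1-a)^{N+1}.
\]
Indeed, product vectors $\Psi$ maximize $\int h(|\langle\psi^{\otimes N},\Psi\rangle|^2)\,d\psi$ for every convex $h$ \cite{LS}, and one takes $h(t)=(t-(1-a)^N)_+$.
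\end{itemize}

\end{document}
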